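\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tD}{\widetilde\Delta}

\begin{document}

\title{The threshold and error exponent of the $k$-means semidefinite program on large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixon, Villar and Ward proved that the Peng--Wei relaxation of $k$-means recovers the planted partition of a subgaussian mixture to squared Frobenius error $\epsilon$ when $\Delta^2\gtrsim k^2\alpha\sigma^2/\epsilon$, where $\alpha$ measures the imbalance of the clusters. The best later guarantees need $\Delta^2\gtrsim k\alpha\sigma^2$ in the worst case. We show that on large samples, the relaxation is governed by an explicit $k\times k$ eigenvalue condition on the distances and cluster sizes. In particular, $\Delta^2\gtrsim(\alpha+\sqrt{k\alpha}+\log(1/\epsilon))\sigma^2$ suffices for every subgaussian mixture. For high-dimensional spherical Gaussians with arbitrary centers and sizes, we prove a converse that matches the leading constants of both the threshold and the error exponent. On the regular simplex, the result is an all-or-nothing transition at $\Delta^2=4\sqrt k\,\sigma^2$.
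\end{abstract}

\section{Introduction}

Let $A_1,\ldots,A_k$ be a hidden partition of $\{1,\ldots,N\}$ into $k\geq2$ sets of sizes $n_1,\ldots,n_k$. For $i\in A_a$ we observe $x_i=\gamma_a+r_i\in\mathbb R^m$, where the $r_i$ are independent and
\[
\E e^{\langle u,r_i\rangle}\leq e^{\sigma^2\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^m.
\]
Put $\Delta_{ab}=\|\gamma_a-\gamma_b\|$, write $\Delta$ and $\Delta_{\max}$ for its extreme values over $a\neq b$, and put $\alpha=n_{\max}/n_{\min}$. With $D_{ij}=\|x_i-x_j\|^2$, the relaxation of $k$-means due to Peng and Wei~\cite{PW} is
\begin{equation}\label{sdp}
\text{minimize}\quad\Tr(DX)\qquad\text{subject to}\quad\Tr X=k,\quad X1=1,\quad X\geq0,\quad X\succeq0.
\end{equation}
Let $X_D$ be any minimizer, and let $X_R=\sum_a n_a^{-1}1_a1_a^\top$ be the planted solution, where $1_a$ is the indicator of $A_a$. For which mixtures is $X_D$ close to $X_R$, and how close is it?

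The main theorem of Mixon, Villar and Ward~\cite[Theorem~2]{MVW} says that for $\alpha\lesssim k\lesssim m\lesssim N$, one has $\|X_D-X_R\|_\F^2\leq\epsilon$ with high probability if
\begin{equation}\label{mvw}
\Delta^2\gtrsim k^2\alpha\sigma^2/\epsilon.
\end{equation}
The other known guarantees for \eqref{sdp} fall into two groups:
\begin{itemize}
\item[(a)] exact recovery, meaning $X_D=X_R$, and
\item[(b)] partial recovery, with an error that is exponentially small in $\Delta^2/\sigma^2$.
\end{itemize}

Results in group (a) rest on dual certificates~\cite{ABC,IMPV,LLLSW,CY21}. For Gaussian mixtures they need a separation that grows with $N$. For example, Li, Li, Ling, Strohmer and Wei~\cite{LLLSW} require $\Delta^2\gtrsim(k+\log N)\sigma^2$ for balanced clusters. They also raise the question of how the condition depends on $k$ and on the balance, and whether it can be localized.

In group (b), Giraud and Verzelen~\cite{GV} obtain error $e^{-c\Delta^2/\sigma^2}$ when $\Delta^2\gtrsim\sigma^2N/n_{\min}$ and the sample is large. Fei and Chen~\cite{FC} prove a similar bound for a balanced variant of \eqref{sdp}. Recently, J.~Chen and Yang~\cite{CY26} obtained the sharp constant $c=1/8$ for spherical Gaussians, assuming $\Delta_{\max}\lesssim\Delta$ and $\Delta^2\gg\sigma^2N/n_{\min}$. However large the sample, all of these results stop at the ratio $N/n_{\min}$, which is at least $k$ and can be of order $k\alpha$.

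Other algorithms are known to go below this ratio. For balanced mixtures, spectral projection handles spherical Gaussians at $\Delta\approx k^{1/4}\sigma$ up to logarithms~\cite{VW}, and methods based on higher moments reach smaller separations still~\cite{HL,KSS,LL,DHPT}. Our subject is the model-free program \eqref{sdp} itself.

\textbf{Our contribution.}
We prove an error bound for \eqref{sdp} that depends on all the distances and cluster sizes. For large samples and constant confidence, it replaces \eqref{mvw} by
\begin{equation}\label{new}
\Delta^2\gtrsim\big(\alpha+\sqrt{k\alpha}+\log(1/\epsilon)\big)\sigma^2.
\end{equation}
The noise need not be isotropic or identically distributed, and its coordinates may be dependent. For spherical Gaussians in high dimension, we prove a matching lower bound for each configuration of centers and sizes. Together, the two bounds identify the threshold and the error exponent of \eqref{sdp} with their leading constants. The sample size in our upper bound is a polynomial times $\exp(O(m\sigma^4/\Delta^4))$, and we show that such an exponential factor is necessary. We claim no improvement over \cite{GV,CY26} for smaller samples.

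\textbf{Organization of this paper.}
Section~\ref{sec.summary} states the results and works out the regular simplex. Section~\ref{sec.upper} proves the approximation theorem, and Section~\ref{sec.denoise} deduces denoising and rounding. The lower bound and the example are proved in Sections~\ref{sec.lower} and~\ref{sec.simplex}.

\section{Summary of results}\label{sec.summary}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\langle A,B\rangle=\Tr(A^\top B)$, and sums over $a\neq b$ run over ordered pairs. The letter $C$ denotes a sufficiently large universal constant, and $g$ is a standard Gaussian vector. We write $P=[x_1\cdots x_N]$, and $\tg_a$ is the centroid of $\{x_i\}_{i\in A_a}$.

Van Handel~\cite[Theorem~1.1]{vH} proved that for a universal $C_0\geq1$, the choice $\tau=C_0\sigma$ satisfies
\begin{equation}\label{cx}
\E f(r_i)\leq\E f(\tau g)\qquad\text{for all $i$ and all convex }f\colon\mathbb R^m\to\mathbb R.
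\end{equation}
Fix any $\tau\in[\sigma,C_0\sigma]$ for which \eqref{cx} holds. For Gaussian noise with covariances $\preceq\sigma^2I$, Jensen's inequality allows $\tau=\sigma$, and we then make this choice.

\subsection{Performance guarantee}

Think of $z>0$ as the price of one unit of trace in \eqref{sdp}. For a slack parameter $\lambda$ near $1$, define the \textbf{margins}
\[
\theta_{ab}(z,\lambda)=\frac\lambda2\Delta_{ab}^2-zh_{ab},\qquad\text{where}\quad h_{ab}=\frac12\Big(\frac1{n_a}+\frac1{n_b}\Big).
\]
Given positive numbers $\theta_{ab}=\theta_{ba}$ for $a\neq b$, let $H(\theta)$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries $\sqrt{n_an_b}/\theta_{ab}$. Call $z$ a \textbf{$\lambda$-admissible price} if $\theta_{ab}(z,\lambda)>0$ for all $a\neq b$ and
\begin{equation}\label{adm}
z\geq\tau^2n_{\max},\qquad z\geq\tau^4\big\|H(\theta(z,\lambda))\big\|.
\end{equation}
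Admissibility is preserved when $\lambda$ increases. If admissible prices exist, then by continuity there is a least one. Put
\[
\cE(z,\lambda)=\min_{a\neq b}\frac{\theta_{ab}(z,\lambda)^2}{2\sigma^2\Delta_{ab}^2}.
\]
Let $\cE(\lambda)$ be its value at the least $\lambda$-admissible price, with $\cE(\lambda)=0$ if there is none. This number depends on the sizes only through the proportions $n_a/N$.

\textbf{Step 1: Approximation.}
The proof of our main result has three parts.
\begin{itemize}
\item If the quadratic noise term can be paid for at price $z$, then only points that overshoot their margin cause error (Lemma~\ref{lem.margin}).
\item The payment need not involve the few atypical points (Lemma~\ref{lem.local}).
\item An admissible price is enough. Adding a Mehler kernel, which is nonnegative, cancels the linear part of the noise between clusters. What remains is controlled by $H$ (Lemma~\ref{lem.noise}).
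\end{itemize}

\begin{theorem}\label{thm.upper}
Let $\eta,\delta\in(0,1/2)$ and $\Delta^2\geq C\eta^{-2}\sigma^2\log(k\alpha/\eta\delta)$. Suppose that either
\begin{itemize}
\item[(i)] $z$ is $(1-\eta)$-admissible and
\begin{equation}\label{sample}
n_{\min}\geq C\Big(\frac{k\alpha m}{\eta\delta}\Big)^4\exp\Big(\frac{Cm\sigma^4}{\eta^2\Delta^4}\Big),\quad\text{or}
\end{equation}
\item[(ii)] $z\geq C\eta^{-2}\sigma^2(N+m+\log(1/\delta))$ and $\theta_{ab}(z,1-\eta)>0$ for all $a\neq b$.
\end{itemize}
Then with probability at least $1-\delta$, every minimizer of \eqref{sdp} satisfies
\[
\|X_D-X_R\|_\F^2\leq e^{-\cE(z,1-\eta)}.
\]
\end{theorem}

To obtain a simpler condition, define the effective number of clusters
\[
k_*=\max_a\sum_{b\neq a}\frac{\Delta^2}{\Delta_{ab}^2}\leq k-1.
\]

\begin{corollary}\label{cor.simple}
Let $\eta\leq1/4$, assume \eqref{sample}, and suppose
\[
\Delta^2\geq C\eta^{-2}\sigma^2\big(\alpha+\sqrt{k_*\alpha}+\log(k/\eta\delta)\big).
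\]
Then $\|X_D-X_R\|_\F^2\leq\exp(-(1-4\eta)\Delta^2/8\sigma^2)$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Take $z=\eta n_{\min}\Delta^2/2$. Then $\theta_{ab}(z,1-\eta)\geq(1-2\eta)\Delta_{ab}^2/2\geq\Delta_{ab}^2/4$. The row sums of $H$ are therefore at most $4n_{\max}k_*/\Delta^2$, and \eqref{adm} follows from the separation hypothesis. Finally, $\cE(z,1-\eta)\geq(1-2\eta)^2\Delta^2/8\sigma^2$.
\end{proof}

Taking $\eta=1/8$ gives \eqref{new}. The geometry of the centers can help further. If they lie in an affine space of dimension $q$, then by comparing volumes, the $j$th nearest neighbor of any center is at distance at least $j^{1/q}\Delta/3$. Hence $k_*\lesssim k^{1-2/q}$ for $q\geq3$. For $q\leq2$ we get $k_*\lesssim\log k$, and $\Delta^2\gtrsim(\alpha+\log(k/\epsilon))\sigma^2$ suffices.

Case (ii) of the theorem covers samples too small for \eqref{sample}. With the same $z$ and $N\gtrsim m$, it gives error $\epsilon$ when $\Delta^2\gtrsim(k\alpha+\log(1/\epsilon\delta))\sigma^2$. For fixed $\delta$ this contains \eqref{mvw}, and it is comparable to~\cite{GV}.

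\textbf{Step 2: Denoising and rounding.}
The algorithm of \cite{MVW} treats the columns of $PX_D$ as denoised data and selects $k$ of them as center estimates. For balanced Gaussians in favorable position, the analysis there gives squared error $O(k^2\sigma^2)$ per center. We get an exponentially small error.

\begin{corollary}\label{cor.round}
On the event in Theorem~\ref{thm.upper}, with $\cE=\cE(z,1-\eta)$,
\[
\|PX_D-PX_R\|_\F^2\leq n_{\min}\sigma^2e^{-\cE}.
\]
If all $n_a$ equal $n$, then the rounding scheme of \cite{MVW} with radius $2\sigma e^{-\cE/2}$ returns points $v_a$ which, after relabeling, satisfy $\|v_a-\tg_a\|\leq6\sigma e^{-\cE/2}$. Assigning each column of $PX_D$ to the nearest $v_a$ mislabels at most $ne^{-\cE}$ points.
\end{corollary}

\subsection{Fundamental limits of the relaxation}

Both inequalities in \eqref{adm}, as well as the formula for $\cE$, describe the actual behavior of the program.

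\begin{theorem}\label{thm.lower}
For each $\eta\in(0,1/2)$ there is $C_\eta$ with the following property. Let $r_i\sim\mathcal N(0,\sigma^2I_m)$, with $\Delta\geq C_\eta\sigma$ and $m\geq C_\eta(\Delta_{\max}/\sigma)^4$. Put $L=k\alpha\Delta_{\max}^2/\sigma^2$. Fix the centers and the proportions $n_a/N$, and let $N\to\infty$. With probability tending to one, every minimizer of \eqref{sdp} satisfies
\[
\|X_D-X_R\|_\F^2\geq L^{-20}e^{-\cE(1+\eta)}.
\]
\end{theorem}

Thus the error is at least inverse polynomial if there is no $(1+\eta)$-admissible price. If there is a $(1-\eta)$-admissible price and both theorems apply, then
\[
L^{-20}e^{-\cE(1+\eta)}\leq\|X_D-X_R\|_\F^2\leq e^{-\cE(1-\eta)}.
\]

It also follows that \eqref{new} is optimal up to a constant factor for $k\geq4$ and $\epsilon<(k\alpha)^{-40}$. Take $\sigma=1$, $\eta=1/4$, and a regular simplex with two clusters of size $n_{\min}$ and the rest of size $n_{\max}$. A $\frac54$-admissible price must satisfy
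\[
n_{\max}\max\{1,(k-3)/\Delta^2\}\leq z<n_{\min}\Delta^2.
\]
So for $C_\eta^2\leq\Delta^2\leq\max\{\alpha,\sqrt{(k-3)\alpha}\}$ there is none, and the error is at least $(k\alpha)^{-40}$. The term $\log(1/\epsilon)$ is needed because $\cE(5/4)\leq\Delta^2/5$.

\subsection{Example: The regular simplex}

\begin{theorem}\label{thm.simplex}
Fix $c>0$. Draw $n$ points from each of $k$ Gaussians $\mathcal N(\gamma_a,\sigma^2I_m)$, where $\Delta_{ab}^2=c\sqrt k\,\sigma^2$ for all $a\neq b$. Let $k\to\infty$ and $m/k\to\infty$. There is $n_0=n_0(c,k,m)$ such that the following hold in probability.
\begin{itemize}
\item[(a)] If $n\geq n_0$ and $c<4$, then $\langle X_D,X_R\rangle=o(k)$, and so $\|X_D-X_R\|_\F^2\geq(1-o(1))k$.
\item[(b)] If $n\geq n_0$ and $c>4$, then
\[
\|X_D-X_R\|_\F^2=\exp\bigg(-(1+o(1))\frac{\big(1+\sqrt{1-16/c^2}\big)^2}{32}\cdot\frac{\Delta^2}{\sigma^2}\bigg).
\]
\item[(c)] If instead $n\geq m$ and $\log N=o(m/k)$, then $\|X_D-X_R\|_\F\to\infty$ for every $c$.
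\end{itemize}
\end{theorem}

At $c=4$, the coefficient of $\Delta^2/\sigma^2$ jumps from $0$ to $1/32$. It approaches the Bayes value $1/8$ only as $c\to\infty$. Since $m/k=c^2m\sigma^4/\Delta^4$, part (c) shows that the exponent in \eqref{sample} has the right order for fixed $\eta$.

\section{Proof of Theorem~\ref{thm.upper}}\label{sec.upper}

From now on we scale so that $\sigma=1$. Put $\Pi=I-X_R$, $G=[r_1\cdots r_N]$ and $\tG=G\Pi=P\Pi$. The columns of $\tG$ are $\tilde r_i=x_i-\tg_a$ for $i\in A_a$. For such $i$, define
\[
\ell_{ib}=\langle\tilde r_i,\tg_b-\tg_a\rangle,\qquad\tD_{ab}=\|\tg_a-\tg_b\|,\qquad M_{ab}(X)=1_a^\top X1_b,\qquad t(X)=\Tr(\Pi X).
\]
We drop the argument $X$ when it is clear. A subscript $S$ on $G$ or $\tG$ selects the columns in $S$. A matrix is \emph{doubly nonnegative} if $X\geq0$ and $X\succeq0$. For feasible $X$ we have $\frac12\langle D,X\rangle=\|P\|_\F^2-\langle P^\top P,X\rangle$, so $X_D$ maximizes $\langle P^\top P,X\rangle$.

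\begin{lemma}\label{lem.identity}
If $X$ is feasible in \eqref{sdp}, then $t=k-\langle X,X_R\rangle=\sum_{a\neq b}h_{ab}M_{ab}$ and $\|X-X_R\|_\F^2\leq2t$. Moreover,
\begin{equation}\label{identity}
\langle P^\top P,X-X_R\rangle=\langle\tG^\top\tG,X\rangle-\sum_{a\neq b}\sum_{i\in A_a,\,j\in A_b}X_{ij}\Big(\tfrac12\tD_{ab}^2-\ell_{ib}-\ell_{ja}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The formula for $t$ follows from $M_{aa}=n_a-\sum_{b\neq a}M_{ab}$. As observed in~\cite{MVW}, $0\preceq X\preceq I$ gives $\|X\|_\F^2\leq k$, and so $\|X-X_R\|_\F^2\leq2k-2\langle X,X_R\rangle$. For \eqref{identity}, sum
\[
\tfrac12D_{ij}=\tfrac12\tD_{ab}^2-\ell_{ib}-\ell_{ja}+\tfrac12\|\tilde r_i\|^2+\tfrac12\|\tilde r_j\|^2-\langle\tilde r_i,\tilde r_j\rangle
\]
against $X_{ij}$, and subtract $\frac12\langle D,X_R\rangle=\|\tG\|_\F^2$.
\end{proof}

Set $\xi=\eta/60$ and
\[
\vartheta_{ab}=\theta_{ab}(z,1-\eta)+\tfrac\eta4\Delta_{ab}^2,\qquad\text{so that}\qquad\vartheta_{ab}+zh_{ab}=\big(\tfrac12-\tfrac\eta4\big)\Delta_{ab}^2.
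\]
The atypical points form the sets
\[
S_{ab}=\{i\in A_a:\ell_{ib}>\xi\Delta_{ab}^2\},\qquad S=\bigcup_{a\neq b}S_{ab},
\]
and we put $p_{ab}=|S_{ab}|/n_a$. Let $M^\circ_{ab}$ be the sum of $X_{ij}$ over $i\in A_a\setminus S$ and $j\in A_b\setminus S$. Define
\[
Q(X)=zt+\sum_{a\neq b}\vartheta_{ab}M_{ab},\qquad Q^\circ(X)=zt+\sum_{a\neq b}\vartheta_{ab}M^\circ_{ab},\qquad W=\sum_{a\neq b}\Delta_{ab}^2M_{ab}(X_D).
\]
By Lemma~\ref{lem.identity},
\begin{equation}\label{QW}
zt(X_D)\leq Q^\circ(X_D)\leq Q(X_D)\leq W/2.
\end{equation}
Our goal is to bound $W$. The idea of charging the error to individual points appears in~\cite{FC}, and margins of the form used here appear in~\cite{CY26}.

\begin{lemma}\label{lem.margin}
Suppose $z\geq n_{\max}$, $\Delta\geq1$, and
\begin{itemize}
\item[(d1)] $|\tD_{ab}^2-\Delta_{ab}^2|\leq\xi\Delta_{ab}^2$ for all $a\neq b$,
\item[(d2)] $\sum_{a\neq b}\Delta_{ab}^2p_{ab}\leq\xi$,
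\item[(d3)] $\langle\tG^\top\tG,X_D\rangle\leq(1+7\xi)Q^\circ(X_D)$.
\end{itemize}
Then $W\leq16\Lambda/\eta$, where $\Lambda=\sum_{a\neq b}\sum_{i\in A_a}(\ell_{ib}-\vartheta_{ab})_+$.
\end{lemma}

\begin{proof}
Write $X=X_D$. The left side of \eqref{identity} is nonnegative. Using (d1), (d3) and \eqref{QW}, we get
\[
\big(\tfrac\eta4-4\xi\big)W\leq\sum_{a\neq b}\sum_{i\in A_a,\,j\in A_b}X_{ij}\Big[\ell_{ib}+\ell_{ja}-\vartheta_{ab}\mathbf 1\{i\in S\text{ or }j\in S\}\Big].
\]
Consider separately whether none, one or both of $i\in S_{ab}$ and $j\in S_{ba}$ hold. In each case the bracket is at most
\[
2\xi\Delta_{ab}^2+(\ell_{ib}-\vartheta_{ab})_++(\ell_{ja}-\vartheta_{ab})_++\vartheta_{ab}\mathbf 1\{i\in S_{ab},\,j\in S_{ba}\}.
\]
Since the rows of $X$ sum to one,
\begin{equation}\label{almost}
\big(\tfrac\eta4-6\xi\big)W\leq2\Lambda+\sum_{a\neq b}\vartheta_{ab}1_{S_{ab}}^\top X1_{S_{ba}}.
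\end{equation}
Put $u=1_{S_{ab}}-p_{ab}1_a$ and $v=1_{S_{ba}}-p_{ba}1_b$. Both lie in the range of $\Pi$, so
\[
u^\top Xv\leq t\|u\|\|v\|\leq zt(p_{ab}+p_{ba})/2.
\]
Expanding $u^\top Xv$ and using $X\geq0$, \eqref{QW} and $M_{ab}\leq W/2$, we find
\[
1_{S_{ab}}^\top X1_{S_{ba}}\leq u^\top Xv+(p_{ab}+p_{ba})M_{ab}\leq(p_{ab}+p_{ba})W.
\]
By (d2) and $\vartheta_{ab}\leq\Delta_{ab}^2/2$, the sum in \eqref{almost} is at most $\xi W$. Finally, $\eta/4-7\xi\geq\eta/8$.
\end{proof}

The sharp exponent requires $Q^\circ$ in (d3), and $Q^\circ$ depends on the data through $S$. The next lemma lets us work with $Q$ instead.

\begin{lemma}\label{lem.local}
Suppose $|S\cap A_a|\leq\xi n_a$ for all $a$, that $\|\tG_S\|^2\leq\xi^2z$, and that
\begin{equation}\label{noise}
\langle\tG^\top\tG,X\rangle\leq(1+\xi)Q(X)\qquad\text{for all doubly nonnegative }X.
\end{equation}
Then (d3) holds.
\end{lemma}

\begin{proof}
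Write $X_D=Y^\top Y$, where $Y$ has columns $y_i$. Let $\bar y_a$ be the mean of $y_i$ over $A_a\setminus S$. Form $Y'$ by replacing $y_i$ with $\bar y_a$ for each $i\in A_a\cap S$. Then $X'=Y'^\top Y'$ is doubly nonnegative, and
\[
M_{ab}(X')=n_an_b\langle\bar y_a,\bar y_b\rangle\leq(1-\xi)^{-2}M^\circ_{ab}(X_D).
\]
We use two expressions for the within-cluster variance:
\[
t(X_D)=\sum_a\min_y\sum_{i\in A_a}\|y_i-y\|^2=\sum_a\frac1{n_a}\sum_{\{i,j\}\subseteq A_a}\|y_i-y_j\|^2.
\]
The first gives $t(X')\leq t(X_D)$, and so $Q(X')\leq(1-\xi)^{-2}Q^\circ(X_D)$. In the second, keep only the pairs with $i\in S$ and $j\notin S$. Jensen's inequality then gives $t(X_D)\geq(1-\xi)\|Y-Y'\|_\F^2$. Therefore
\[
\|\tG Y^\top\|_\F\leq\|\tG Y'^\top\|_\F+\|\tG_S\|\,\|Y-Y'\|_\F\leq\bigg(\frac{\sqrt{1+\xi}}{1-\xi}+\frac{\xi}{\sqrt{1-\xi}}\bigg)\sqrt{Q^\circ(X_D)}.
\]
The prefactor is at most $1+3\xi$, and squaring gives (d3).
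\end{proof}

We now prove \eqref{noise}. As in the certificates of \cite{ABC,IMPV,LLLSW}, we add a nonnegative matrix $B$ supported on the off-diagonal blocks. Our blocks are Mehler kernels, chosen to cancel the corresponding blocks of $G^\top G$.

We need two classical facts~\cite{Janson}. Let $Z_j(x,y)$ be the kernel of the orthogonal projection onto the degree-$j$ Hermite polynomials in $L^2(\mathcal N(0,I_m))$. Thus $Z_0=1$, $Z_1(x,y)=\langle x,y\rangle$, and $\|Z_j\|_{L^2}^2=\binom{m+j-1}{j}$. Mehler's formula says that for $|\rho|<1$,
\[
\mathcal M_\rho(x,y):=\sum_{j\geq0}\rho^jZ_j(x,y)=(1-\rho^2)^{-m/2}\exp\bigg(\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\bigg)>0.
\]
Gaussian hypercontractivity says that a function with Hermite components $f_d$ satisfies $\|f\|_{L^4}^2\leq\sum_d3^d\|f_d\|_{L^2}^2$.

\begin{lemma}\label{lem.noise}
Let $\xi,\delta\in(0,1)$. Define $Q$ using any $z$ and $\vartheta_{ab}=\vartheta_{ba}\geq\vartheta_0\geq5\tau^2$ such that $z\geq\tau^2n_{\max}$ and $z\geq\tau^4\|H(\vartheta)\|$. If
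\[
n_{\min}\geq C(k\alpha m/\xi\delta)^4\exp(36m\tau^4/\vartheta_0^2),
\]
then \eqref{noise} holds with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
\emph{Reduction to Gaussians.}
Let $\Psi(G)$ be the supremum of $\langle\Pi G^\top G\Pi,X\rangle$ over doubly nonnegative $X$ with $Q(X)\leq1$. This is a convex function of $G$, bounded by $\|G\|^2/z$. By homogeneity and Markov's inequality, it suffices to show
\begin{equation}\label{psi}
\E(\Psi(G)-1)_+\leq\xi\delta/4.
\end{equation}
Applying \eqref{cx} to one column at a time, we may replace each $r_i$ by $\tau g_i$, with the $g_i$ independent standard Gaussians. After dividing $z$ and $\vartheta$ by $\tau^2$, we may assume $\tau=1$.

\emph{The certificate.}
For $i\in A_a$ and $j\in A_b$, put $B_{ij}=\vartheta_{ab}\mathcal M_{-1/\vartheta_{ab}}(g_i,g_j)$ if $a\neq b$, and $B_{ij}=0$ if $a=b$. Put $K_{ij}=\kappa_{ab}(g_i,g_j)$, where
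\[
\kappa_{aa}=Z_1,\qquad\kappa_{ab}=Z_1+\vartheta_{ab}(\mathcal M_{-1/\vartheta_{ab}}-1)=\sum_{j\geq2}(-1)^j\vartheta_{ab}^{1-j}Z_j\quad(a\neq b).
\]
Since $\Pi$ annihilates block-constant matrices, $\tG^\top\tG=\Pi K\Pi-\Pi B\Pi$. Let
\[
\zeta=\max_{a\neq b}\max_{i\in A_a}\bigg|\frac1{n_b}\sum_{j\in A_b}\frac{B_{ij}}{\vartheta_{ab}}-1\bigg|.
\]
The entry $(\Pi B\Pi)_{ij}$ equals $B_{ij}$, minus its row and column means within the block, plus the block mean. As $B\geq0$, it is at least $-(1+3\zeta)\vartheta_{ab}$ when $a\neq b$. It vanishes when $a=b$. Also $\langle\Pi K\Pi,X\rangle\leq\|K\|t$. Hence
\begin{equation}\label{psi2}
\Psi\leq\max\{\|K\|/z,\ 1+3\zeta\}.
\end{equation}

\emph{Moments.}
As a function on $\mathbb R^{2m}$, $Z_j$ has Hermite degree $2j$. For $\vartheta\geq5$,
\[
\sum_{j\geq1}9^j\vartheta^{2-2j}\binom{m+j-1}j=\vartheta^2\big((1-9/\vartheta^2)^{-m}-1\big)\leq18me^{18m/\vartheta^2}.
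\]
Put $\mu=324m^4e^{36m/\vartheta_0^2}$. By hypercontractivity, every $\kappa_{ab}$ and every $\mathcal M_{-1/\vartheta_{ab}}-1$ has fourth moment at most $\mu$. Also $\E K_{ii}^4=\E\|g\|^8\leq105m^4\leq\mu$.

Given $g_i$, the variables $B_{ij}/\vartheta_{ab}-1$ for $j\in A_b$ are independent and centered. Their average has fourth moment at most $3\mu/n_b^2$. Summing over $i$ and $b$ gives
\begin{equation}\label{zeta}
\E\zeta^4\leq3k^2\alpha\mu/n_{\min}.
\end{equation}

\emph{The norm of $K$.}
We compare $K$ with an integral operator, in the spirit of~\cite{KG}. On the direct sum of $k$ copies of $L^2(\mathcal N(0,I_m))$, define
\[
(\mathcal Tf)_a(x)=\sum_b\sqrt{n_an_b}\,\E[\kappa_{ab}(x,g)f_b(g)].
\]
This operator preserves Hermite degree. It acts as $0$ in degree $0$ and as $\operatorname{diag}(n_a)$ in degree $1$. In each degree $j\geq2$, it acts as a matrix whose entries are bounded in absolute value by those of $H(\vartheta)$. Hence $\|\mathcal T\|\leq z$.

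For $i\in A_a$, put $\phi_i=(\sqrt{n_b}\,\kappa_{ab}(g_i,\cdot))_{b=1}^k$. The $\phi_i$ are independent, $\E\sum_i\phi_i\otimes\phi_i=\mathcal T^2$, and $\E\|\phi_i\|^4\leq N^2\mu$. Computing the variance in the Hilbert--Schmidt norm gives
\[
\E\Big\|\sum_i\phi_i\otimes\phi_i-\mathcal T^2\Big\|\leq N^{3/2}\sqrt\mu.
\]
The Gram matrix $\Phi=(\langle\phi_i,\phi_j\rangle)$ has the same norm as $\sum_i\phi_i\otimes\phi_i$. For $i\in A_a$ and $j\in A_b$,
\[
(K^2-\Phi)_{ij}=\sum_c\sum_{l\in A_c}\Big(K_{il}K_{jl}-\E_g\big[\kappa_{ac}(g_i,g)\kappa_{bc}(g_j,g)\big]\Big).
\]
Given $g_i$ and $g_j$, the terms with $l\notin\{i,j\}$ are independent and centered. Each has second moment at most $\mu$. The remaining terms, at most two in number, have $L^2$ norm at most $2\sqrt\mu$. So every entry has $L^2$ norm at most $5\sqrt{N\mu}$, and $\E\|K^2-\Phi\|_\F\leq5N^{3/2}\sqrt\mu$. Altogether,
\[
\E(\|K\|^2-z^2)_+\leq6N^{3/2}\sqrt\mu.
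\]
Combine this with \eqref{psi2}, \eqref{zeta} and $z\geq n_{\max}\geq N/k$ to get
\[
\E(\Psi-1)_+\leq6k^{3/2}(\mu/n_{\min})^{1/2}+4(k^2\alpha\mu/n_{\min})^{1/4}.
\]
The hypothesis on $n_{\min}$ now gives \eqref{psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Write $\cE=\cE(z,1-\eta)$ and $\bar r_a=\tg_a-\gamma_a$. For unit vectors $u$ and $v$, the variable $u^\top Gv$ is subgaussian with variance proxy $1$. Take a union bound over $1/4$-nets, which have size at most $9^d$ in dimension $d$, and over the at most $(eN/s)^s$ subsets of each size $s$. This gives a universal $C_1\geq1$ and an event $\Omega$ of probability at least $1-\delta/4$ on which
\begin{align}
\|G_T\|^2&\leq C_1\big(m+\log(1/\delta)+|T|\log(eN/|T|)\big)&&\text{for all }T\neq\emptyset,\label{net}\\
\|r_i\|^2,\ n_a\|\bar r_a\|^2&\leq C_1\big(m+\log(N/\delta)\big)&&\text{for all }i,a.\notag
\end{align}
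In both cases of the theorem, $z\geq n_{\max}$ and $C_1(m+\log(N/\delta))\leq\xi^2z/100$. Positivity of the margins gives $z/n_a\leq\Delta_{ab}^2$ for $b\neq a$. So on $\Omega$, both $\|\bar r_a\|$ and $\|r_i\|/n_a$ are at most $\xi\Delta_{ab}/10$. In particular, (d1) holds.

Fix $i\in A_a$ and $b\neq a$. The vector $w=\tg_b-\tg_a+r_i/n_a$ is independent of $r_i$. On $\Omega$, we have $\|w\|\leq(1+\xi)\Delta_{ab}$ and
\[
\ell_{ib}=\langle r_i,w\rangle-\|r_i\|^2/n_a-\langle\bar r_a,\tg_b-\tg_a\rangle\leq\langle r_i,w\rangle+\xi\Delta_{ab}^2/2.
\]
Conditioning on $w$, we obtain for $s\geq\xi\Delta_{ab}^2$ that
\begin{equation}\label{tail}
\mathbb P(\Omega,\ \ell_{ib}>s)\leq\exp\bigg(-\frac{(s-\xi\Delta_{ab}^2/2)^2}{2(1+\xi)^2\Delta_{ab}^2}\bigg).
\end{equation}
For $s=\xi\Delta_{ab}^2$, this is at most $e^{-\xi^2\Delta_{ab}^2/9}$. For $s=\vartheta_{ab}+v$ with $v\geq0$, we have
\[
\frac{s-\xi\Delta_{ab}^2/2}{1+\xi}\geq\theta_{ab}(z,1-\eta)+\frac\eta5\Delta_{ab}^2+\frac v2,
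\]
so \eqref{tail} is at most $\exp(-\cE-\eta^2\Delta_{ab}^2/50-v^2/8\Delta_{ab}^2)$. Summing, and integrating over $v$, gives
\[
\E\Big[\mathbf 1_\Omega\sum_{a\neq b}\Delta_{ab}^2p_{ab}\Big]\leq\sum_{a\neq b}\Delta_{ab}^2e^{-\xi^2\Delta_{ab}^2/9},\qquad\E[\mathbf 1_\Omega\Lambda]\leq3n_{\max}e^{-\cE}\sum_{a\neq b}\Delta_{ab}e^{-\eta^2\Delta_{ab}^2/50}.
\]
By taking $C$ large in the separation hypothesis, we make both sums on the right smaller than any prescribed fixed power of $\eta\delta/k\alpha$. By Markov's inequality, with probability at least $1-3\delta/4$, the event $\Omega$ holds together with
\begin{equation}\label{markov}
\sum_{a\neq b}\Delta_{ab}^2p_{ab}\leq\frac1k\Big(\frac{\xi^2}{16C_1}\Big)^2,\qquad\Lambda\leq\frac\eta{64}n_{\min}e^{-\cE}.
\end{equation}
This gives (d2), and also $|S\cap A_a|\leq\xi n_a$.

It remains to check (d3). In case (ii), \eqref{net} gives $\|G\|^2\leq z$, so $\langle\tG^\top\tG,X_D\rangle\leq zt\leq Q^\circ(X_D)$. In case (i), Lemma~\ref{lem.noise} applies with $\vartheta_0=\eta\Delta^2/4$, because $\vartheta_{ab}\geq\theta_{ab}(z,1-\eta)$. So \eqref{noise} holds outside a further event of probability $\delta/4$. By \eqref{markov},
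\[
|S|\log(eN/|S|)\leq2\sqrt{|S|N}\leq\xi^2n_{\max}/8C_1,
\]
and \eqref{net} gives $\|G_S\|^2\leq\xi^2z/4$. Also $\|G_S-\tG_S\|_\F^2\leq\sum_{a\neq b}p_{ab}n_a\|\bar r_a\|^2\leq\xi^2z/100$. Thus $\|\tG_S\|^2\leq\xi^2z$, and Lemma~\ref{lem.local} gives (d3).

Lemma~\ref{lem.margin} and \eqref{markov} now yield
\begin{equation}\label{W}
W\leq\tfrac14n_{\min}e^{-\cE}.
\end{equation}
By Lemma~\ref{lem.identity} and \eqref{QW}, $\|X_D-X_R\|_\F^2\leq2t\leq W/z\leq e^{-\cE}$.
\end{proof}

\section{Denoising and rounding}\label{sec.denoise}

We use the following rounding result for clusters of equal size $n$~\cite[Theorem~15]{MVW}. Suppose $\epsilon<\min_{a\neq b}\tD_{ab}/8$, and fewer than $n/2$ columns of $PX_D$ are farther than $\epsilon$ from the centroid of their own cluster. Repeat $k$ times: select a remaining column with the most remaining columns within distance $2\epsilon$, and delete all columns within $4\epsilon$ of it. Then the selected columns lie within $3\epsilon$ of distinct centroids.

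\begin{proof}[Proof of Corollary~\ref{cor.round}]
Write $PX_D-PX_R=PX_R(X_D-I)+\tG X_D$. For $i\in A_a$, column $i$ of the first term is the convex combination $\sum_b\sum_{j\in A_b}(X_D)_{ij}(\tg_b-\tg_a)$. By Jensen's inequality and (d1), that term has squared Frobenius norm at most $(1+\xi)W$. By $X_D^2\preceq X_D$, (d3) and \eqref{QW}, the second has squared norm at most $(1+7\xi)W/2$. Hence $\|PX_D-PX_R\|_\F^2\leq4W$, and \eqref{W} gives the first claim.

With $\epsilon=2e^{-\cE/2}$, at most $n/4$ columns are farther than $\epsilon$ from their centroid, so the rounding result applies. A column within $\Delta/4$ of its centroid is then labeled correctly. The number of other columns is at most $16ne^{-\cE}/\Delta^2\leq ne^{-\cE}$.
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{sec.lower}

We show that if $X_D$ is close to $X_R$, then the Lagrange multiplier of the trace constraint is almost an admissible price. Points that overshoot the resulting margin then force $X_D$ away from $X_R$. Let $\cK$ be the set of doubly nonnegative matrices with $X1=1$. In this section, ``eventually'' means with probability tending to one as $N\to\infty$.

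\begin{lemma}\label{lem.opt}
Let $N>k$. There is $z\geq0$ such that every minimizer $X_D$ of \eqref{sdp} has these properties.
\begin{itemize}
\item[(a)] It minimizes $J(X)=\langle zI-P^\top P,X\rangle$ over $\cK$. In particular, it maximizes $\langle P^\top P,X\rangle$ over $X\in\cK$ with $\Tr X\leq k$.
\item[(b)] If the columns of $V$ are $e_i-e_j$ for disjoint pairs $\{i,j\}$, then $z\Tr(V^\top X_DV)\leq\langle PV,PX_DV\rangle$.
\item[(c)] $\langle P^\top P,X_D-X_R\rangle\leq\sqrt k\,\|P\|^2\|X_D-X_R\|_\F$.
\end{itemize}
\end{lemma}

Part (b) extends to inexact solutions the necessary condition for exactness in \cite[Theorem~3.3]{LLLSW}.

\begin{proof}
The function $s\mapsto\max\{\langle P^\top P,X\rangle:X\in\cK,\ \Tr X=s\}$ is concave on $[1,N]$. It is largest at $s=N$, since $X\preceq I$ on $\cK$. Any supergradient $z$ at the interior point $k$ is therefore nonnegative and satisfies (a).

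For $s\in[0,1]$, the matrix $I-sVV^\top$ is doubly stochastic, so $(I-sVV^\top)X_D(I-sVV^\top)\in\cK$. The derivative of $J$ along this path at $s=0$ is nonnegative, which is (b).

Finally, $X_D-X_R$ has trace zero and at most $k$ negative eigenvalues. Its positive eigenvalues thus sum to at most $\sqrt k\,\|X_D-X_R\|_\F$, which gives (c).
\end{proof}

The next lemma is the primal counterpart of the Mehler certificate. It uses a quadratic polynomial in the inner products, which is a positive definite kernel on the sphere in the sense of Schoenberg~\cite{Sch}.

\begin{lemma}\label{lem.test}
Let $r_i\sim\mathcal N(0,I_m)$, and put $\omega_i=r_i/\|r_i\|$ and $s_{ij}=\langle\omega_i,\omega_j\rangle$. Eventually, the following holds for all $v\in[0,\infty)^k$ and all positive semidefinite $\rho\in[0,1]^{k\times k}$. For $i\in A_a$ and $j\in A_b$, let $F_{ij}=v_av_b(s_{ij}^2+2\rho_{ab}s_{ij})$. Then $\Pi F\Pi\succeq0$ and
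\begin{gather*}
(\Pi F\Pi)_{ij}\geq-v_av_b\big(\rho_{ab}^2+2/m\big),\qquad\Tr(\Pi F\Pi)\leq\sum_an_av_a^2(1+2\rho_{aa}),\\
\langle P^\top P,\Pi F\Pi\rangle\geq2(1-2/m)\sum_{a,b}n_an_bv_av_b\rho_{ab}.
\end{gather*}
\end{lemma}

\begin{proof}
Both summands of $F$ are positive semidefinite by the Schur product theorem. This gives $\Pi F\Pi\succeq0$ and the trace bound. The cluster averages of $\omega_i$ and $\omega_i\omega_i^\top$ tend to $0$ and $I/m$. Hence
\[
(\Pi F\Pi)_{ij}=v_av_b\big(s_{ij}^2+2\rho_{ab}s_{ij}-1/m+o(1)\big)
\]
uniformly in $i$, $j$ and $\rho$. The entrywise bound follows from $s^2+2\rho s\geq-\rho^2$.

For the last bound, $\langle P^\top P,\Pi F\Pi\rangle=\langle\tG^\top\tG,F\rangle$. The first summand of $F$ contributes a nonnegative amount. The second contributes $2\sum_{a,b}n_an_bv_av_b\rho_{ab}\langle R_a,R_b\rangle$, where
\[
R_a=\frac1{n_a}\sum_{i\in A_a}\tilde r_i\omega_i^\top\longrightarrow\frac{\E\|g\|}mI.
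\]
Since $\operatorname{Var}\|g\|\leq1$, the limit of $\langle R_a,R_b\rangle$ is at least $1-1/m$.
\end{proof}

Translate the data so that $\gamma_1=0$. By the law of large numbers, eventually
\begin{equation}\label{Pnorm}
\|P\|^2\leq2N\Delta_{\max}^2\leq2Ln_{\min}.
\end{equation}
We keep $\xi=\eta/60$. By choosing $C_\eta$ large, we may assume that $\Delta$, $L$ and $m/\Delta_{\max}^4$ exceed any given function of $\eta$.

\begin{lemma}\label{lem.price}
In the setting of Theorem~\ref{thm.lower}, eventually the following holds. If some minimizer has $\|X_D-X_R\|_\F\leq L^{-10}$, then for the $z$ of Lemma~\ref{lem.opt}, the price $(1+3\xi)z$ is $(1+\eta)$-admissible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.opt}(a), (c) and \eqref{Pnorm},
\begin{equation}\label{near}
J(X)-J(X_R)\geq-L^{-8}n_{\min}\qquad\text{for all }X\in\cK.
\end{equation}
We test this against three kinds of matrices. Put $w_{ab}=1_a/n_a-1_b/n_b$, so that $J(w_{ab}w_{ab}^\top)=2zh_{ab}-\tD_{ab}^2$.

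\emph{Merging two clusters.}
The matrix $X_R-w_{ab}w_{ab}^\top/2h_{ab}$ represents the partition with $A_a$ and $A_b$ merged. By \eqref{near}, $zh_{ab}\leq\tD_{ab}^2/2+1\leq(1+\xi)\Delta_{ab}^2/2$. In this proof we put $\vartheta_{ab}=\theta_{ab}(z,1+2\xi)$, also when $a=b$. Then for $a\neq b$,
\begin{equation}\label{vt}
\tfrac\xi2\Delta_{ab}^2\leq\vartheta_{ab}\leq\Delta_{ab}^2,\qquad\tfrac12\tD_{ab}^2-zh_{ab}\leq\vartheta_{ab},\qquad z/n_a\leq2\Delta_{ab}^2.
\end{equation}

\emph{Splitting a cluster.}
On a largest cluster, let $u_i$ be the first coordinate of $r_i$, clipped to $[-\Delta,\Delta]$ and then centered by the cluster average. Put $u_i=0$ elsewhere. Since $|u_i|\leq2\Delta$, we have $X_R+uu^\top/(4\Delta^2n_{\max})\in\cK$. As $\Delta$ is large, the law of large numbers gives eventually $\|u\|^2\leq n_{\max}$ and $\|Pu\|^2\geq(1-\xi)n_{\max}^2$. So \eqref{near} implies
\begin{equation}\label{z1}
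z\geq(1-\xi)n_{\max}-4\Delta^2L^{-8}n_{\min}\geq(1-2\xi)n_{\max}.
\end{equation}

\emph{Mixing all clusters.}
We need a positive semidefinite $\rho$ with small diagonal and with $\rho_{ab}\approx1/\vartheta_{ab}$ off the diagonal. Define
\[
T_a=\frac{2\log(1/\xi)}{\xi\min_{b\neq a}\Delta_{ab}^2},\qquad\rho_{ab}=\int_0^\infty\mathbf 1\{s\leq T_a\}\mathbf 1\{s\leq T_b\}\,e^{-s\vartheta_{ab}}\,ds.
\]
The matrix $e^{-s\vartheta_{ab}}=e^{sz/2n_a}e^{sz/2n_b}e^{-s(1+2\xi)\Delta_{ab}^2/2}$ is a diagonally rescaled Gaussian kernel, so $\rho\succeq0$. By \eqref{vt},
\[
1-\xi\leq\vartheta_{ab}\rho_{ab}\leq1\quad(a\neq b),\qquad\rho_{aa}\leq T_ae^{T_az/n_a}\leq T_a\xi^{-4/\xi}\leq\xi.
\]
In particular, all entries of $\rho$ lie in $[0,\xi]$.

Let $f\geq0$ be a unit Perron vector of $H(\vartheta)$. Put $v_a=f_a/\sqrt{Ln_a}$ and $\mu_{ab}=v_av_b(\rho_{ab}^2+2/m)$. Then $\sum_bn_b\mu_{ab}\leq\sqrt{k\alpha}/L\leq1/2$ for each $a$. With $F$ as in Lemma~\ref{lem.test}, consider
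\[
X=X_R-\frac12\sum_{a\neq b}n_an_b\mu_{ab}w_{ab}w_{ab}^\top+\Pi F\Pi.
\]
Clearly $X1=1$. The first two terms together equal $\mu_{ab}$ on each off-diagonal block. On the diagonal blocks they equal $(1-\sum_{b\neq a}n_b\mu_{ab})/n_a\geq\mu_{aa}$. So $X\geq0$. At a vector with cluster means $y_a$, their quadratic form is
\[
\sum_an_ay_a^2-\frac12\sum_{a\neq b}n_an_b\mu_{ab}(y_a-y_b)^2\geq\sum_an_ay_a^2\Big(1-2\sum_bn_b\mu_{ab}\Big)\geq0.
\]
Thus $X\in\cK$. By Lemma~\ref{lem.test} and \eqref{vt},
\[
L\big(J(X)-J(X_R)\big)\leq(1+2\xi)z+\sum_{a\neq b}\sqrt{n_an_b}\,f_af_b\Big[\vartheta_{ab}\big(\rho_{ab}^2+\tfrac2m\big)-2\big(1-\tfrac2m\big)\rho_{ab}\Big].
\]
Multiplied by $\vartheta_{ab}$, the bracket is at most
\[
-1+(1-\vartheta_{ab}\rho_{ab})^2+(2\vartheta_{ab}^2+4)/m\leq-(1-\xi).
\]
So \eqref{near} and \eqref{z1} give $(1-\xi)\|H(\vartheta)\|\leq(1+2\xi)z+L^{-7}n_{\min}\leq(1+3\xi)z$.

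Put $\beta=1+3\xi$. We have shown $\beta z\geq n_{\max}$ and $\beta z\geq\|H(\vartheta)\|/\beta=\|H(\beta\vartheta)\|$. Since $\beta\vartheta_{ab}=\theta_{ab}(\beta z,\beta(1+2\xi))$ and $\beta(1+2\xi)\leq1+\eta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Write $d=\|X_D-X_R\|_\F$ and $\cE=\cE(1+\eta)$. We may assume $d\leq L^{-10}$, so that Lemma~\ref{lem.price} applies. Let $z_*$ be the least $(1+\eta)$-admissible price, and let $(a,b)$ attain the minimum defining $\cE$. Put $h=h_{ab}$ and $\theta_*=\theta_{ab}(z_*,1+\eta)$. The number $\theta_*\in(0,\frac34\Delta_{ab}^2)$ is deterministic and does not depend on $N$. Since $(1+3\xi)z$ is admissible, we have $z_*\leq(1+3\xi)z$, and
\begin{equation}\label{zh}
1\leq2zh\leq2\Delta_{ab}^2,\qquad\Delta_{ab}^2-2\theta_*=2z_*h-\eta\Delta_{ab}^2\leq2zh-\tfrac\eta2\Delta_{ab}^2.
\end{equation}

Call $i\in A_a$ \emph{marginal} if $\langle r_i,\gamma_b-\gamma_a\rangle\in[\theta_*,\theta_*+1]$, and define marginal points of $A_b$ symmetrically. Bounding the Gaussian density from below, each point is marginal with probability $p\geq e^{-\cE}/7\Delta_{ab}$. Eventually both clusters contain $q=\lfloor pn_{\min}/2\rfloor$ marginal points. Match the first $q$ of each, and let $V$ have the corresponding columns $e_i-e_j$, with $i\in A_a$ and $j\in A_b$.

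Each column $x_i-x_j$ of $PV$ has inner product at most $\Delta_{ab}^2-2\theta_*$ with $\gamma_a-\gamma_b$. Its component in that direction has length at most $\Delta_{ab}$. The orthogonal components are independent $\mathcal N(0,2I)$ vectors, unaffected by the selection. By the law of large numbers, eventually
\begin{equation}\label{PV}
\|PV\|^2\leq Lq,\qquad\langle PV,PX_RV\rangle\leq q\big(\Delta_{ab}^2-2\theta_*+\tfrac12\big).
\end{equation}

Put $y=\|X_RV\|_\F=\sqrt{2hq}$. We claim that $d>L^{-8}y$. Suppose not, and define $\nu\geq0$ by $\Tr(V^\top X_DV)=\nu^2y^2$. Since $X_D\succeq X_D^2$ and $\|V\|=\sqrt2$, we have $\nu y\geq\|X_DV\|_\F\geq y-\sqrt2d$. Thus $\nu\geq1-2L^{-8}$. Decompose
\[
X_DV=X_RV+X_R(X_D-X_R)V+\Pi X_DV.
\]
The second term has rank at most $k$, so its nuclear norm is at most $\sqrt{2k}\,d$. The third has nuclear norm at most $\|\Pi X_D^{1/2}\|_\F\|X_D^{1/2}V\|_\F=\sqrt t\,\nu y$, where $t=\langle X_R,X_R-X_D\rangle\leq\sqrt k\,d\leq L^{-8}$. By \eqref{Pnorm}, \eqref{PV} and $h\leq1/n_{\min}$, we also have $\|PV\|\|P\|y\leq2Lq$. Insert these bounds in Lemma~\ref{lem.opt}(b) and divide by $q$:
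\[
2zh\nu^2\leq\Delta_{ab}^2-2\theta_*+\tfrac12+2\sqrt{2k}\,L^{-7}+2L^{-3}\nu.
\]
By \eqref{zh}, it follows that
\[
\tfrac\eta2\Delta_{ab}^2\leq1+\nu+2zh(1-\nu^2).
\]
If $\nu\geq1$, the right side is at most $2$, because $2zh\geq1$. If $\nu<1$, it is at most $2+8\Delta_{ab}^2L^{-8}\leq3$. Either case contradicts $\Delta\geq C_\eta$, which proves the claim. Hence
\[
d^2>2hqL^{-16}\geq\frac{p}{2\alpha}L^{-16}\geq L^{-17}e^{-\cE}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm.simplex}}\label{sec.simplex}

Center the simplex at the origin. In all three parts, $\tD_{ab}^2=(c+o(1))\sqrt k$ uniformly with probability tending to one. Therefore
\begin{equation}\label{flat}
\Big\langle P^\top P,X_R-\frac{11^\top}N\Big\rangle=\frac{n^2}{2N}\sum_{a\neq b}\tD_{ab}^2=\Big(\frac c2+o(1)\Big)N\sqrt k.
\end{equation}
In parts (a) and (b), we choose $n_0$ so large that the large-sample statements we use fail with probability $o(1)$ as $k\to\infty$.

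\begin{proof}[Proof of (a)]
Apply Lemma~\ref{lem.test} with every $\rho_{ab}$ equal to $\rho=1/(\sqrt k-1)$, and with $v_a^{-2}=N(\rho^2+2/m)$. Then $X=11^\top/N+\Pi F\Pi$ lies in $\cK$, and $\Tr X\leq1+(1+2\rho)/\rho^2=k$. Since $m/k\to\infty$, we have $\langle P^\top P,\Pi F\Pi\rangle\geq(2-o(1))N\sqrt k$. By Lemma~\ref{lem.opt}(a) and \eqref{flat},
\[
\langle P^\top P,X_D-X_R\rangle\geq\big(2-c/2-o(1)\big)N\sqrt k.
\]

For a bound in the other direction, apply Lemma~\ref{lem.noise} with $z=n\sqrt k$, $\vartheta_{ab}=\sqrt k$ and $\xi=\delta=1/k$. Here $\sum_{a\neq b}M_{ab}=nt$, so $Q(X_D)=2\sqrt k\,nt$. By \eqref{identity},
\[
\langle P^\top P,X_D-X_R\rangle\leq\big(2-c/2+o(1)\big)\sqrt k\,nt+2\sum_i\max_b\ell_{ib},
\]
where the maximum includes $\ell_{ia}=0$ for $i\in A_a$. As $n\to\infty$, the average of $\max_b\ell_{ib}$ tends to
\[
\E\max_b\langle g,\gamma_b-\gamma_1\rangle\leq\Delta\sqrt{2\log k}=o(\sqrt k).
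\]
Since $c<4$, comparing the two bounds gives $t\geq(1-o(1))k$. Thus $\langle X_D,X_R\rangle=k-t=o(k)$, and $\|X_D-X_R\|_\F^2\geq k-2\langle X_D,X_R\rangle=(1-o(1))k$.
\end{proof}

\begin{proof}[Proof of (b)]
At price $z=n\zeta$, all margins equal $\theta=\lambda c\sqrt k/2-\zeta$, and $\|H\|=(k-1)n/\theta$. So admissibility means $\zeta\geq1$ and $\zeta\theta\geq k-1$. For $\lambda c>4$ and large $k$, the least such $\zeta$ is the smaller root of $\zeta\theta=k-1$. At this root,
\[
\theta=\frac{\sqrt k}4\Big(\lambda c+\sqrt{\lambda^2c^2-16}+o(1)\Big),\qquad\cE(\lambda)=\frac{\Delta^2}{32}\Big(\lambda+\sqrt{\lambda^2-16/c^2}+o(1)\Big)^2.
\]
Fix $\eta\in(0,1/2)$ with $(1-\eta)c>4$. For large $k$, both Theorem~\ref{thm.upper}, with $\delta=1/k$, and Theorem~\ref{thm.lower} apply. Since $\log L=o(\Delta^2)$, letting $\eta\to0$ slowly proves the claim.
\end{proof}

\begin{proof}[Proof of (c)]
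The rows of $\tG$ are independent $\mathcal N(0,\Pi)$ vectors. So each entry of $\tG^\top\tG$ is a sum of $m$ independent subexponential variables, with total mean at least $-m/n\geq-1$. By Bernstein's inequality, with probability tending to one all entries exceed $-C\sqrt{m\log N}$, and $\|\tG\|_\F^2=(1+o(1))Nm$. Put
\[
\beta=\min\Big\{\frac k4,\ \frac1C\sqrt{\frac m{\log N}}\Big\},\qquad X=\frac1N\Big(11^\top+\frac\beta m\tG^\top\tG\Big).
\]
Then $X\in\cK$, $\Tr X\leq k$, and $\beta/\sqrt k\to\infty$. Also
\[
\langle P^\top P,\tG^\top\tG\rangle=\|\tG\tG^\top\|_\F^2\geq\|\tG\|_\F^4/m.
\]
By Lemma~\ref{lem.opt}(a) and \eqref{flat}, $\langle P^\top P,X_D-X_R\rangle\geq(1-o(1))\beta N$. Since $m\leq N$, we have $\|P\|\leq\Delta\sqrt{n/2}+\|G\|=O(\sqrt N)$ with probability tending to one. Lemma~\ref{lem.opt}(c) now gives $\|X_D-X_R\|_\F\gtrsim\beta/\sqrt k\to\infty$.
\end{proof}

\end{document}
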